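# The golden chain without induction

Claude

*Autonomous unpublished manuscript*

> Facilis descensus Averno.
> Virgil, *Aeneid*.

Bickel and Ritov (2003, Theorem 1.1) gave an abstract explanation of why boosting is consistent when stopped early. This note gives a short proof of their theorem, under their assumptions together with the conventions that their argument uses tacitly, which are listed as A0 below.

The problem is to minimize a criterion $K$ when only a convex sample version $K_n$ is available. In boosting, $K(F)=\mathrm{E}\,W(YF(X))$ for a convex loss $W$, and $K_n$ is the corresponding sample mean. A greedy step replaces $F$ by the best function $F+\lambda h$, with $\lambda$ real and $h$ a base classifier. A greedy sequence for $K$ is called a *golden chain*. The theorem says that, under compactness and continuity conditions and a uniform law of large numbers, convergence of the golden chains implies consistency of the greedy sequence for $K_n$, stopped at a suitable time $m_n$.

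Jiang (2004) obtained a result of this type for AdaBoost. Zhang and Yu (2005) and Bartlett and Traskin (2007) give explicit stopping rules, using the linear structure of boosting and properties of the loss. Bickel, Ritov and Zakai (2006) return to the abstract setting with relaxed greedy steps, but assume a uniform form of population convergence.

The original proof is an induction on the step number. Each step needs three statements in probability:

(i) the minimum of $K$ over the available moves converges;

(ii) the next sample iterate is bounded;

(iii) that iterate converges to the next population iterate, by strict convexity.

We prove no limit theorem for the individual steps. The intermediate value theorem shows that the whole sample sequence is nearly greedy for $K$. Cantor's intersection theorem shows that a long, nearly greedy sequence must descend close to the minimum. Both arguments are deterministic, and neither needs strict convexity or a tie-breaking rule. In particular they cover tied population steps, for which (iii) can be false.

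The ingredients are familiar. Confining a minimizer by convexity and letting $m_n$ grow slowly are both in the original proof; for the former see also Hjort and Pollard (1993). The view of the sample sequence as a perturbed population sequence appears in Bickel, Ritov and Zakai (2006) and Bühlmann (2006). Compactness arguments for point-to-set descent algorithms go back to Zangwill (1969).

## 1 Weak consistency

Let $\{\vartheta_0\}=\Theta_0\subset\Theta_1\subset\cdots$ be subsets of a space with metric $\rho$, and let $\Theta=\overline{\bigcup\Theta_m}$. So that convexity has a meaning, $\Theta$ is a convex subset of a vector space and its segments are $\rho$-continuous paths. The moves available from $\vartheta\in\Theta_m$ form a nonempty set $\Pi_m(\vartheta)\subset\Theta_{m+1}$, and each $\Pi_m$ is continuous for the Hausdorff distance.

Let $K$ be a real function on $\Theta$, and let $K_n$ be random real functions on $\Theta$. A golden chain is a sequence in which $\bar\vartheta_0=\vartheta_0$ and $\bar\vartheta_{m+1}$ minimizes $K$ over $\Pi_m(\bar\vartheta_m)$. In the sample chain, $\hat\vartheta_{0,n}=\vartheta_0$ and $\hat\vartheta_{m+1,n}$ is any minimizer of $K_n$ over $\Pi_m(\hat\vartheta_{m,n})$. As in the original, the algorithms are taken to be well defined and the random quantities measurable. The assumptions are:

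**A1:** The intersection of $\Theta_m$ with any closed ball is compact, and $K$ has a unique minimizer $\vartheta_\infty$ in $\Theta$.

**A2:** There is $A<\infty$ such that $K(\vartheta)\le K(\vartheta')$ implies $\rho(\vartheta,\vartheta_\infty)\le A\rho(\vartheta',\vartheta_\infty)$.

**A3:** $K(\vartheta)\to\infty$ as $\rho(\vartheta,\vartheta_0)\to\infty$.

**A4:** Every golden chain converges to $\vartheta_\infty$.

**A5:** $K_n$ is convex, and $\sup_B|K_n-K|\xrightarrow{\mathrm p}0$ for every $m$ and every bounded $B\subset\Theta_m$.

Each is implied by the assumption of the same name in Bickel and Ritov (2003). We also make four conventions explicit.

**A0:**

(a) $K$ is continuous.

(b) If $\vartheta'\in\Pi_m(\vartheta)$, the segment from $\vartheta$ to $\vartheta'$ lies in $\Theta_{m+1}$.

(c) If $\bar\vartheta_m$ results from $m$ population steps, every minimizer of $K$ over $\overline{\Pi_m(\bar\vartheta_m)}$ belongs to $\Pi_m(\bar\vartheta_m)$.

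(d) $\vartheta\in\Pi_m(\vartheta)$.

The original proof invokes (a) by name and uses (d) in its display (1). It uses (b) when it passes from a bound on a sphere in $\Theta_1$ to a bound outside that sphere. Its derivation of display (3) treats the next population iterate as the only limit of near-minimizers, which is stronger than (c). In boosting, $\Pi_m(F)=F+\Theta_1$ is a union of lines through $F$ and is closed by A1, so (b)–(d) are automatic.

Write
$$
C_m=\{\vartheta\in\Theta_m: K(\vartheta)\le K(\vartheta_0)+1\},\qquad
\Delta_{m,n}=\sup_{C_m}|K_n-K|,\qquad
V_m(\vartheta)=\inf_{\Pi_m(\vartheta)}K .
$$
Each $C_m$ is bounded by A3, and hence compact by A1 and A0(a).

**Theorem 1.1** *Assume A0–A5. Then $\rho(\hat\vartheta_{m_n,n},\vartheta_\infty)\xrightarrow{\mathrm p}0$ for some deterministic sequence $\{m_n\}$. In fact this holds for every $m_n\to\infty$ with $\Delta_{m_n,n}\xrightarrow{\mathrm p}0$.*

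**Proof.** *The sample chain is nearly greedy.* Suppose $\Delta=\Delta_{k,n}<1/2$, and write $\hat\vartheta_m$ for $\hat\vartheta_{m,n}$. The polygonal path through $\hat\vartheta_0,\dots,\hat\vartheta_k$ lies in $\Theta_k$ by A0(b). By A0(d), $K_n(\hat\vartheta_m)$ is nonincreasing in $m$, so convexity gives $K_n\le K_n(\vartheta_0)<K(\vartheta_0)+1/2$ on the path. A point of the path with $K=K(\vartheta_0)+1$ would belong to $C_k$ and so have $K_n>K(\vartheta_0)+1/2$. There is therefore no such point, and by the intermediate value theorem the path stays in $C_k$. It follows that
$$
K(\hat\vartheta_j)\le V_m(\hat\vartheta_m)+2\Delta,\qquad 0\le m<j\le k. \tag{1}
$$
Indeed, take $\vartheta\in\Pi_m(\hat\vartheta_m)$. If $\vartheta\in C_k$, then $K_n(\hat\vartheta_j)\le K_n(\vartheta)$ gives $K(\hat\vartheta_j)\le K(\vartheta)+2\Delta$. If not, then $K(\hat\vartheta_j)<K(\vartheta)$.

*Nearly greedy chains descend.* Fix $\varepsilon>0$. We may assume that $\Theta$ has more than one point. On a segment from $\vartheta_\infty$, choose $\vartheta^*\ne\vartheta_\infty$ with $A\rho(\vartheta^*,\vartheta_\infty)\le\varepsilon$, and put $c=K(\vartheta^*)>K(\vartheta_\infty)$. Let $E_N$ consist of the sequences $x$ in the compact space $\prod_{m\ge0}C_m$ such that
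$$
x_{m+1}\in\overline{\Pi_m(x_m)},\qquad \max\{c,K(x_{m+1})\}\le V_m(x_m)+1/N,\qquad 0\le m<N. \tag{2}
$$
By Hausdorff continuity, the first condition is closed. Also, if $\vartheta^i\to\vartheta$, each point of $\Pi_m(\vartheta)$ is a limit of points of $\Pi_m(\vartheta^i)$. Hence $V_m$ is upper semicontinuous and the second condition is closed too.

Thus the $E_N$ are decreasing compact sets. A point common to all of them would have $K(x_{m+1})=V_m(x_m)\ge c$ for every $m$. It would be a golden chain by A0(c), contradicting A4 and the continuity of $K$. So some $E_N$ is empty.

*Stopping.* For this $N$, suppose $k\ge N$ and $\Delta_{k,n}<1/(2N)$. If $K(\hat\vartheta_k)\ge c$, then (1), with $j=k$ and with $j=m+1$, puts $(\hat\vartheta_0,\dots,\hat\vartheta_k,\hat\vartheta_k,\dots)$ in $E_N$. Hence $K(\hat\vartheta_k)<K(\vartheta^*)$, and A2 yields
$$
k\ge N,\quad \Delta_{k,n}<1/(2N)\quad\Longrightarrow\quad\rho(\hat\vartheta_{k,n},\vartheta_\infty)\le\varepsilon. \tag{3}
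$$
As $N$ is not random, this proves the second assertion. For the first, let $m_n$ be the largest $m\in\{1,\dots,n\}$ with $P(\Delta_{m,n}>1/m)\le1/m$. By A5 each fixed $m$ qualifies for all large $n$, so $m_n\to\infty$ and $\Delta_{m_n,n}\xrightarrow{\mathrm p}0$. □

Since (3) holds sample by sample, it also covers data-dependent times $\tau_n$ with $\tau_n\xrightarrow{\mathrm p}\infty$ and $\Delta_{\tau_n,n}\xrightarrow{\mathrm p}0$. Like the original argument, it gives no rate.

## 2 The role of the conventions

The proof above is complete, and this section only examines its scope.

*Ties.* The sample chain need not follow any one golden chain. Take $\Theta_m=R^2$ for $m\ge1$ and $\vartheta_0=0$, and let $\Pi_m(\vartheta)$ be the union of the horizontal and vertical lines through $\vartheta$. Let $\mu=(1,1)$, let $\bar Z_n$ be the mean of $n$ independent $N(\mu,I)$ vectors, and put
$$
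K(\vartheta)=\|\vartheta-\mu\|^2,\qquad K_n(\vartheta)=\|\vartheta-\bar Z_n\|^2 .
$$
Then A0–A5 hold and $K$ is strictly convex. Yet the limit law of $\hat\vartheta_{1,n}$ puts mass $1/2$ on each of $(1,0)$ and $(0,1)$. So statement (iii) of the original induction fails, while the proof in Section 1 applies.

*Segments.* Some convention like A0(b) is needed for the theorem to be true. Take $\Theta=\ell^2$, with standard basis $\{e_j\}$, and let $q_1=0,q_2,\dots$ be a dense sequence of finitely supported vectors. Put $\vartheta_0=e_1$, $\Theta_m=\{q_1,\dots,q_m\}\cup\{je_j:j\ge1\}$ for $m\ge1$, and $\Pi_m\equiv\Theta_{m+1}$. Let
$$
K(\vartheta)=\|\vartheta\|^2,\qquad K_n(\vartheta)=\|\vartheta-ne_n\|^2-n^2 .
$$
A bounded subset of $\Theta_m$ is finite, and $K_n=K$ on it for large $n$. All the assumptions except A0(b) hold, and $K$ is strictly convex. But $\hat\vartheta_{m,n}=ne_n$ for every $m\ge1$, so no stopping sequence is consistent.

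*Standing still.* If only the existence of $\{m_n\}$ is wanted, both A0(d) and A2 can be dropped. The cost is an appeal to Mazur's theorem: a weakly null sequence in a Banach space has finite convex combinations of arbitrarily small norm (Rudin, 1991, Theorem 3.13).

**Theorem 2.1** *Assume A0(a)–(c), A1 and A3–A5. Then $\rho(\hat\vartheta_{m_n,n},\vartheta_\infty)\xrightarrow{\mathrm p}0$ for some deterministic sequence $\{m_n\}$.*

**Proof.** Redefine $C_m=\{\vartheta\in\Theta_m:K(\vartheta)\le c_m\}$, and $\Delta_{m,n}$ accordingly, where
$$
c_0=K(\vartheta_0),\qquad c_{m+1}=1+\max\Bigl\{c_m,\ \sup_{C_m}V_m\Bigr\}.
$$
These levels are finite, since $V_m$ is upper semicontinuous and $C_m$ is compact. Define $E_N$ by (2) with $c=-\infty$.

Suppose $\Delta=\Delta_{N,n}<1/(2N)$, $m<N$ and $\hat\vartheta_m\in C_m$. The points of $\Pi_m(\hat\vartheta_m)$ that nearly minimize $K$ lie in $C_{m+1}$, so $K_n(\hat\vartheta_{m+1})\le V_m(\hat\vartheta_m)+\Delta$. By convexity, $K_n<c_{m+1}-1/2$ on the segment from $\hat\vartheta_m$ to $\hat\vartheta_{m+1}$. As before, the segment cannot reach the level $K=c_{m+1}$. Hence $\hat\vartheta_{m+1}\in C_{m+1}$ and $K(\hat\vartheta_{m+1})\le V_m(\hat\vartheta_m)+2\Delta$. Taking $m=0,\dots,N-1$ in turn shows that the sample chain, held constant after step $N$, belongs to $E_N$.

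The compact set $G=\bigcap E_N$ consists of golden chains. By A4, the continuous functions $f_m(x)=\min\{1,\rho(x_m,\vartheta_\infty)\}$ tend to $0$ pointwise on $G$. By the Riesz representation theorem and dominated convergence, they tend to $0$ weakly in $C(G)$. Given $\varepsilon>0$, Mazur's theorem provides a finite convex combination $f$ of them with $f<\varepsilon$ on $G$.

The decreasing compact sets $E_N\cap\{f\ge\varepsilon\}$ have empty intersection. So $f<\varepsilon$ on $E_N$ for some $N$, which we take larger than every index occurring in $f$. An infimum is at most a weighted average, and therefore
$$
\inf_m \mathrm{E}\min\{1,\rho(\hat\vartheta_{m,n},\vartheta_\infty)\}\le\varepsilon+P\bigl(\Delta_{N,n}\ge1/(2N)\bigr).
$$
By A5, and since $\varepsilon$ is arbitrary, the left side tends to $0$. Choose $m_n$ attaining the infimum to within $1/n$. □

## REFERENCES

Bartlett, P. L. and Traskin, M. (2007): AdaBoost is consistent. *Journal of Machine Learning Research*, **8**, 2347–2368.

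Bickel, P. J. and Ritov, Y. (2003): The golden chain. Manuscript of July 8, 2003.

Bickel, P. J., Ritov, Y. and Zakai, A. (2006): Some theory for generalized boosting algorithms. *Journal of Machine Learning Research*, **7**, 705–732.

Bühlmann, P. (2006): Boosting for high-dimensional linear models. *Annals of Statistics*, **34**, 559–583.

Hjort, N. L. and Pollard, D. (1993): Asymptotics for minimisers of convex processes. *Technical Report*, arXiv:1107.3806.

Jiang, W. (2004): Process consistency for AdaBoost. *Annals of Statistics*, **32**, 13–29.

Rudin, W. (1991): *Functional Analysis*, 2nd ed. McGraw-Hill.

Zangwill, W. I. (1969): *Nonlinear Programming: A Unified Approach*. Prentice-Hall.

Zhang, T. and Yu, B. (2005): Boosting with early stopping: Convergence and consistency. *Annals of Statistics*, **33**, 1538–1579.
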